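# Stationary Points on Low-Rank Spectral Sets: Sharp Rank Thresholds for Global Optimality and the Role of Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a smooth function over the symmetric $n\times n$ matrices of rank at most $r$ in a closed convex spectral set. For three particular sets and a convex objective, Li, Xiu and Zhou proved that an $\alpha$-stationary point is optimal on a subspace attached to it, and globally optimal if it is interior and rank deficient. We treat all closed convex spectral sets that are invariant under sign changes of eigenvalues or lie in the positive semidefinite cone. On these sets, every rank-deficient $\alpha$-stationary point of a convex objective is a global minimizer. If the objective is $\mu$-strongly convex and has a constrained minimizer of rank at most $k<r$, then this minimizer is the only $\alpha$-stationary point once $r>k/(2\alpha\mu)^2$. A projection with shrinkage lowers the requirement to $r>(1/(\alpha\mu)-1)k$. For $n\ge r+k$, both thresholds are sharp over this class of sets, and no other map onto the feasible set improves the second. For general convex spectral sets, no $r<n$ excludes spurious $\alpha$-stationary points when $\alpha\mu\le 1/2$. We recover guarantees there by counting positive and negative eigenvalues separately.

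**Keywords** Low-rank optimization · Spectral set · Stationary point · Global minimizer · Relative concavity

**Mathematics Subject Classification** 90C26 · 90C30 · 90C46

## 1 Introduction

Many estimation problems ask for a low-rank matrix whose eigenvalues obey a convex constraint, such as a norm bound or a trace normalization. The natural algorithm is projected gradient descent. Its fixed points at step size $\alpha$ are called $\alpha$-stationary points. We ask when such a point is a global minimizer. Earlier work on this question falls into three groups.

The first group derives optimality conditions. Beck and Eldar [2] introduced the fixed-point condition for sparse vectors. Beck and Hallak [3] and Lu [4] added symmetric convex constraints and described the projections. Li, Xiu and Zhou [1] treated symmetric matrices in the Frobenius ball, the spectral box and the spectrahedron. For a convex objective, their Theorem 6.1 shows that an $\alpha$-stationary point $X$ is optimal among the feasible matrices whose range lies in that of $X$. It gives global optimality when $X$ is rank deficient and interior to the spectral set. Later work [5,6] computes tangent and normal cones for further intersections.

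The second group proves global guarantees by allowing the search rank $r$ to exceed a target rank $k$. Let $\kappa=L/\mu$ be the restricted condition number. With no additional constraint, Jain, Tewari and Kar [7] showed that $r$ of order $\kappa^2k$ suffices. Liu and Barber [8] introduced the *relative concavity* of a thresholding map. They showed that it equals $\frac12\sqrt{k/r}$ for hard thresholding and that its least possible value is $k/(r+k)$. Building on [9], T. Zhang [10] obtained the sharp step-size threshold when the unconstrained minimizer has rank $k$. For factored formulations, R. Y. Zhang [11] treated the semidefinite cone, and McRae and Zhang [12] treated nuclear norm regularization.

The third group analyses algorithms with an additional constraint. The guarantees in [13,14] are local. The method of [15] converges globally on the nuclear norm ball, but averages its rank-$k$ updates, so the rank of its iterates may grow. Closest to our work, de Vazelhes, Yuan and Gu [16] obtained global guarantees for sparse vectors in support-preserving convex sets. In general, their bound exceeds the target value by a factor $1+2\tau$ and needs sparsity of order $\kappa^2k/\tau^2$. They note that the relative concavity under such mixed constraints is unknown.

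We determine the sharp relative concavity over the class of convex spectral sets that are sign-invariant or semidefinite. This class contains the three sets of [1]. We then strengthen [1, Theorem 6.1] as follows.

- On these sets, rank-deficient stationary points of a convex objective are global minimizers, including boundary points. Under restricted strong convexity, a stationary point of any rank is at least as good as every feasible matrix of rank at most $k$, once $r/k$ reaches an explicit threshold (Theorem 6.1).
- The threshold is quadratic in $1/(\alpha\mu)$ for the Euclidean projection, and linear for a new projection with shrinkage. For $n\ge r+k$, both are sharp over the class (Theorem 6.3).
- On general convex spectral sets these statements fail (Example 6.1). Versions in terms of inertia hold for every such set (Theorem 6.2).

The notion of relative concavity, its use in convergence proofs, the form of the lower-bound examples and the idea of partial shrinkage come from [8]. The sorting of coordinates follows [3,4]. The main new step is Lemma 3.1. It splits the projection residual into a part controlled by the constraint and a part bounded by the smallest retained eigenvalues.

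Section 2 fixes the setting. Sections 3 and 4 treat projections and normal cones, and Section 5 compares the notions of stationarity. The optimality theorems are in Section 6, and Section 7 concludes.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, with the trace inner product. We write $\|\cdot\|$ for the Frobenius or Euclidean norm. The vectors $\lambda(X)$ and $\sigma(X)$ list the eigenvalues and singular values of $X$ in nonincreasing order. The numbers of positive and negative eigenvalues of a matrix, or entries of a vector, are $n_+(\cdot)$ and $n_-(\cdot)$. For a vector $v$, we put $v^\pm=\max\{\pm v,0\}$ entrywise, and $v^\downarrow$ is its nonincreasing rearrangement. The entrywise product is $\circ$, and $\mathbf 1_r$ is the vector of $r$ ones. The letter $U$ always denotes an orthogonal matrix.

Let $\mathcal K\subseteq\mathbb R^n$ be closed, convex and invariant under permutations. Then $\mathcal C=\{X\in\mathbb S^n:\lambda(X)\in\mathcal K\}$ is a closed convex spectral set [17]. We consider

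$$\min f(X)\quad\text{s.t.}\quad X\in\Omega_r:=\{X\in\mathcal C:\operatorname{rank}X\le r\},\tag{1}$$

where $f$ is continuously differentiable and $\Omega_r\neq\emptyset$. Throughout, $1\le k\le r\le n$, and $\Pi(Z)$ is the set of nearest points to $Z$ in $\Omega_r$.

**Definition 2.1** The set $\mathcal C$ is *sign-invariant* if $\mathcal K$ is invariant under changing the sign of any coordinate. It is *semidefinite* if $\mathcal K\subseteq\mathbb R^n_+$. In either case it is called *admissible*.

The sets in [1] are

$$\mathcal C_1=\{X:\|X\|\le1\},\quad \mathcal C_2=\{X:-tI_n\preceq X\preceq tI_n\},\quad \mathcal C_3=\{X\succeq0:\operatorname{Tr}X=1\},$$

with $t>0$. All three are admissible. So are all balls of unitarily invariant norms, and all convex spectral sets of density matrices.

We use restricted strong convexity with $\mu\ge0$ and, only for convergence rates, restricted smoothness. These require, for all $X,Y\in\Omega_r$,

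$$f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac\mu2\|Y-X\|^2,\tag{2}$$

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|^2.\tag{3}$$

Every convex $f$ satisfies (2) with $\mu=0$.

**Lemma 2.1** (Fan; von Neumann; see [18,19]) For $X,Y\in\mathbb S^n$,

$$\langle X,Y\rangle\le\langle\lambda(X),\lambda(Y)\rangle\quad\text{and}\quad\langle X,Y\rangle\le\langle\sigma(X),\sigma(Y)\rangle.$$

The first is an equality if and only if $X=U\operatorname{Diag}(\lambda(X))U^\top$ and $Y=U\operatorname{Diag}(\lambda(Y))U^\top$ for a common $U$.

**Lemma 2.2** Let $X=U\operatorname{Diag}(x)U^\top$, $Z=U\operatorname{Diag}(z)U^\top$, $Y\in\mathbb S^n$ and $\gamma\ge0$. Then some permutation $y$ of $\lambda(Y)$ satisfies

$$\langle Z-X,Y-X\rangle-\gamma\|Y-X\|^2\le\langle z-x,y-x\rangle-\gamma\|y-x\|^2.$$

*Proof.* The left side equals $\langle Z-X+2\gamma X,Y\rangle-\gamma\|Y\|^2$ plus terms depending only on $x$ and $z$. Order $y$ like $z-x+2\gamma x$ and apply Lemma 2.1. □

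## 3 Projections

Fix integers $p,q\ge0$ with $p+q=r$. Put

$$I=\{1,\dots,p\},\qquad J=\{n-q+1,\dots,n\},\qquad M=\{1,\dots,n\}\setminus(I\cup J).$$

For $x\in\mathbb R^n$, let $a(x)=x_p^+$ and $b(x)=x_{n-q+1}^-$, with $a(x)=0$ if $p=0$ and $b(x)=0$ if $q=0$.

For a nonincreasing $z\in\mathbb R^n$ and $\beta\ge0$, let $\mathcal X^\beta_{p,q}(z)$ be the set of vectors $x$ that solve

$$\min_v\Big\{\tfrac12\|v-z\|^2+\beta a(x)\|v^+\|_1+\beta b(x)\|v^-\|_1:\ v\in\mathcal K,\ v_M=0\Big\}.\tag{4}$$

The penalty weights are evaluated at the solution itself, so (4) is a fixed-point condition when $\beta>0$.

**Definition 3.1** For any $\mathcal C$, define

$$\mathbf T^\beta_{p,q}(Z)=\big\{U\operatorname{Diag}(x)U^\top:\ Z=U\operatorname{Diag}(\lambda(Z))U^\top,\ x\in\mathcal X^\beta_{p,q}(\lambda(Z))\big\}.$$

For admissible $\mathcal C$, the *shrunken projection* $\mathbf P^\beta(Z)$ is defined as follows. If $\mathcal C$ is semidefinite, it is $\mathbf T^\beta_{r,0}(Z)$. If $\mathcal C$ is sign-invariant, it is

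$$\big\{U\operatorname{Diag}(\epsilon\circ x)U^\top:\ Z=U\operatorname{Diag}(\epsilon\circ\sigma(Z))U^\top,\ \epsilon\in\{\pm1\}^n,\ x\in\mathcal X^\beta_{r,0}(\sigma(Z))\big\}.$$

Evaluating $\mathbf P^\beta$ needs $r$ eigenpairs and a root of one continuous scalar equation for the penalty weight. Each trial value of the weight gives a convex problem in $r$ variables.

**Proposition 3.1**

(i) The sets in Definition 3.1 are nonempty subsets of $\Omega_r$.

(ii) Let $X\in\Pi(Z)$. If $p\ge n_+(X)$ and $q\ge n_-(X)$, then $X\in\mathbf T^0_{p,q}(Z)$. If $\mathcal C$ is admissible, then $X\in\mathbf P^0(Z)$.

*Proof.* (i) Inclusion in $\Omega_r$ is clear. The constraint set in (4) is nonempty because $\Omega_r\ne\emptyset$ and $\mathcal K$ is permutation-invariant.

For $\theta\in\mathbb R^2_+$, let $x(\theta)$ be the unique solution of (4) with the two weights replaced by $\theta_1,\theta_2$. Strong convexity gives $\|x(\theta)-x(\theta')\|\le\sqrt n\|\theta-\theta'\|_\infty$. Comparison with $x(0)$ gives

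$$\|x(\theta)-z\|^2\le\|x(0)-z\|^2+2R\|x(0)\|_1\qquad\text{for }\theta\in[0,R]^2.$$

For large $R$, the continuous map $\theta\mapsto\beta\big(a(x(\theta)),b(x(\theta))\big)$ therefore sends $[0,R]^2$ into itself. Brouwer's theorem gives a fixed point $\theta$, and then $x(\theta)\in\mathcal X^\beta_{p,q}(z)$.

(ii) The matrix $X$ maximizes $\langle\cdot,Z\rangle$ among the matrices with its spectrum. By Lemma 2.1, $X$ and $Z$ have a common ordered eigendecomposition. The vector $\lambda(X)$ vanishes on $M$ and is nearest to $\lambda(Z)$ among the $r$-sparse vectors of $\mathcal K$. So it solves (4) with $\beta=0$. This also settles the semidefinite case.

In the sign-invariant case, $\lambda(X)$ maximizes $\langle\cdot,\lambda(Z)\rangle$ among its signed permutations. Hence one signed permutation makes both vectors nonnegative and nonincreasing. It follows in the same way that $\sigma(X)\in\mathcal X^0_{r,0}(\sigma(Z))$ and $X\in\mathbf P^0(Z)$. □

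The next lemma needs no interior point and no constraint qualification.

**Lemma 3.1** Let $x\in\mathcal X^\beta_{p,q}(z)$, $a=a(x)$, $b=b(x)$ and $\psi(v)=\beta a\|v^+\|_1+\beta b\|v^-\|_1$. Then $x$ is nonincreasing on $I\cup J$. Moreover, every $y\in\mathcal K$ with $n_+(y)\le p$ and $n_-(y)\le q$ satisfies

$$\langle z-x,y-x\rangle\le\psi(y)-\psi(x)+a\sum_{i\in M}y_i^++b\sum_{i\in M}y_i^-.\tag{5}$$

*Proof.* Put $g=z-x$. The optimality condition of the convex problem (4) is

$$\langle g,v-x\rangle\le\psi(v)-\psi(x)\qquad\text{for all }v\in\mathcal K\text{ with }v_M=0.\tag{6}$$

Take $i<j$ in $I\cup J$, and let $v$ be $x$ with these two entries exchanged. Then (6) gives $(x_i-x_j)(g_i-g_j)\ge0$. The sum of the two factors is $z_i-z_j\ge0$, so both are nonnegative. Thus $x$ and $g$ are nonincreasing on $I\cup J$.

Define $h_i=g_i$ for $i\in I\cup J$. For $i\in M$, let $h_i$ be the projection of $g_i=z_i$ onto the interval $[g_{n-q+1},g_p]$. The left endpoint is read as $-\infty$ if $q=0$, and the right endpoint as $+\infty$ if $p=0$. Then $h$ is nonincreasing on all of $\{1,\dots,n\}$.

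For $i\in M$, we have $z_i\le g_p+x_p$ if $p>0$, and $z_i\ge g_{n-q+1}+x_{n-q+1}$ if $q>0$. Hence

$$-b\le g_i-h_i\le a\qquad(i\in M).\tag{7}$$

The assumptions on $y$ make $y^\downarrow$ vanish on $M$. The rearrangement inequality and (6) give

$$\langle h,y-x\rangle\le\langle h,y^\downarrow-x\rangle=\langle g,y^\downarrow-x\rangle\le\psi(y)-\psi(x).$$

Adding $\langle g-h,y-x\rangle=\sum_{i\in M}(g_i-h_i)y_i$ and using (7) proves (5). □

For $\rho\in(0,1]$, we call $(\beta,\gamma)$ a *$\rho$-pair* if

$$(\beta,\gamma)=\Big(0,\frac{\sqrt\rho}2\Big)\qquad\text{or}\qquad(\beta,\gamma)=\Big(\frac{1-\rho}{1+\rho},\frac\rho{1+\rho}\Big).$$

Both pairs satisfy

$$4\gamma(\beta+\gamma)=\rho(1+\beta)^2,\qquad\beta^2\le(1-\rho)(1+\beta)^2.\tag{8}$$

**Lemma 3.2** Let $(\beta,\gamma)$ be a $\rho$-pair, $a\ge0$ and $u,v\in\mathbb R^n_+$. Let $S$ be an index set disjoint from $M$. Suppose that $u_i\ge a$ on $S$, that $u_M=0$, and that $n_+(v)\le\rho|S|$. Then

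$$a\sum_{i\in M}v_i+\beta a\big(\|v\|_1-\|u\|_1\big)\le\gamma\|v-u\|^2.$$

*Proof.* Write $[\cdot]$ for an indicator and put $d=v-u$. The left side minus the right side is $\sum_it_i$, where

$$t_i=(\beta+[i\in M])\,a\,d_i-\gamma d_i^2.$$

Let $c=(1+\beta)^2a^2/(4\gamma)$.

If $v_i=0$, then $t_i\le0$. If in addition $i\in S$, then $t_i\le-(\beta+\gamma)a^2=-\rho c$ by (8).

If $v_i>0$, maximizing over $d_i$ gives $t_i\le c$. If in addition $i\in S$, then $t_i\le\beta^2a^2/(4\gamma)\le(1-\rho)c$ by (8).

In all cases $t_i\le c\big([v_i>0]-\rho[i\in S]\big)$. Summing gives $\sum_it_i\le c(n_+(v)-\rho|S|)\le0$. □

**Theorem 3.1** Let $\mathcal C$ be any closed convex spectral set, let $(\beta,\gamma)$ be a $\rho$-pair, and let $X\in\mathbf T^\beta_{p,q}(Z)$. Then every $Y\in\mathcal C$ with $n_+(Y)\le\rho p$ and $n_-(Y)\le\rho q$ satisfies

$$\langle Z-X,Y-X\rangle\le\gamma\|Y-X\|^2.\tag{9}$$

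*Proof.* Let $x\in\mathcal X^\beta_{p,q}(z)$, and let $y\in\mathcal K$ satisfy $n_+(y)\le\rho p$ and $n_-(y)\le\rho q$. By Lemma 3.1, $x^+\ge a(x)$ on $I$ and $x^-\ge b(x)$ on $J$.

Apply Lemma 3.2 with $(u,v,S,a)=(x^+,y^+,I,a(x))$, and again with $(x^-,y^-,J,b(x))$. The two left sides add up to the right side of (5). Therefore

$$\langle z-x,y-x\rangle\le\gamma\big(\|y^+-x^+\|^2+\|y^--x^-\|^2\big)\le\gamma\|y-x\|^2.\tag{10}$$

Lemma 2.2 turns (10) into (9). □

For admissible sets, only the rank of $Y$ matters.

**Theorem 3.2** Let $\mathcal C$ be admissible and $X\in\mathbf P^\beta(Z)$.

(i) If $(\beta,\gamma)$ is a $(k/r)$-pair, then (9) holds for all $Y\in\Omega_k$.

(ii) If $\operatorname{rank}X<r$, then, for any $\beta\ge0$, (9) holds with $\gamma=0$ for all $Y\in\Omega_r$.

*Proof.* Let $x\in\mathcal X^\beta_{r,0}(z)$ be the vector that defines $X$. We first show that $x\ge0$, and that it suffices to prove

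$$\langle z-x,y-x\rangle\le\gamma\|y-x\|^2\tag{11}$$

for nonnegative $y\in\mathcal K$ with $n_+(y)=\operatorname{rank}Y$. In the semidefinite case this follows from Lemma 2.2.

In the sign-invariant case, $z\ge0$, and $\mathcal K$ is closed under decreasing the modulus of a coordinate. If $x_i<0$, replacing it by $0$ lowers the objective of (4). If $x_i>z_i$, replacing it by $z_i$ does the same. Hence $0\le x\le z$, and so $z-x+2\gamma x\ge0$.

Apply Lemma 2.2 to $\epsilon\circ x$ and $\epsilon\circ z$. The resulting bound depends on $y$ only through

$$\langle z-x+2\gamma x,\epsilon\circ y\rangle-\gamma\|y\|^2.$$

This does not decrease when $\epsilon\circ y$ is replaced by $|y|\in\mathcal K$, which proves the reduction.

In case (i), (11) is (10) with $(p,q)=(r,0)$. In case (ii), $x$ is nonnegative and nonincreasing with $x_r=0$. Thus $a(x)=b(x)=0$, and (11) is (5). □

The constants are the same as those of [8] for the problem without a spectral constraint. The following examples, adapted from [8], show that they are exact.

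**Theorem 3.3** Let $n\ge r+k$, and let $\mathcal C$ contain all positive semidefinite matrices of sufficiently small norm. In each case below, there are $Z\in\mathbb S^n$, a matrix $X$ as described, and $Y\in\Omega_k\setminus\{X\}$ such that

$$\langle Z-X,Y-X\rangle\ge\gamma\|Y-X\|^2.\tag{12}$$

(i) $X\in\Pi(Z)$ and $\gamma=\frac12\sqrt{k/r}$.

(ii) $X=\mathcal R(Z)$ for an arbitrary given map $\mathcal R:\mathbb S^n\to\Omega_r$, and $\gamma=k/(r+k)$.

Case (ii) also holds for $\mathcal C=\mathcal C_3$.

*Proof.* Take $Z=\tau I_n$ with $\tau>0$ small. Once $X$ is chosen, let $Q$ be the orthogonal projector onto a $k$-dimensional subspace of $\ker X$.

(i) The matrix $X=\tau\operatorname{Diag}(\mathbf 1_r,0)$ is a best rank-$r$ approximation of $Z$ and lies in $\mathcal C$. For $Y=\tau\sqrt{r/k}\,Q$, we have $\langle Z-X,Y-X\rangle=\tau^2\sqrt{rk}$ and $\|Y-X\|^2=2\tau^2r$.

(ii) Take $Y=\frac{\tau}{2\gamma}Q$. Since $\operatorname{Tr}X\le\sqrt r\|X\|$, the left side of (12) minus the right side is

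$$\frac{\tau^2k}{4\gamma}-\tau\operatorname{Tr}X+(1-\gamma)\|X\|^2\ \ge\ \frac{\tau^2}4\Big(\frac k\gamma-\frac r{1-\gamma}\Big)=0.$$

For $\mathcal C_3$, take $Z=0$ and $Y=Q/k$. The difference is then $(1-\gamma)\|X\|^2-\gamma/k$, which is nonnegative because $\|X\|^2\ge1/r$. □

## 4 Normal Cones

The Fréchet normal cone $\mathrm N^F_{\Omega_r}(X)$ consists of the matrices $G$ such that $\langle G,Y-X\rangle\le o(\|Y-X\|)$ as $Y\to X$ in $\Omega_r$. For $X\in\Omega_r$, put

$$\Omega_r(X)=\big\{Y\in\mathcal C:\ \max\{n_+(X),n_+(Y)\}+\max\{n_-(X),n_-(Y)\}\le r\big\}.$$

Matrices $Y$ near $X$ satisfy $n_\pm(Y)\ge n_\pm(X)$. Hence $\Omega_r(X)$ is a neighbourhood of $X$ in $\Omega_r$.

**Theorem 4.1** Let $\mathcal C$ be any closed convex spectral set, and let $X\in\Omega_r$ have rank less than $r$. Then

$$\mathrm N^F_{\Omega_r}(X)=\{G\in\mathbb S^n:\langle G,Y-X\rangle\le0\ \text{ for all }Y\in\Omega_r(X)\}.$$

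If $\mathcal C$ is admissible, the same formula holds with $\Omega_r$ in place of $\Omega_r(X)$.

*Proof.* The inclusion $\supseteq$ follows from the neighbourhood property. Let $G\in\mathrm N^F_{\Omega_r}(X)$.

For skew-symmetric $A$, the curve $e^{tA}Xe^{-tA}$ lies in $\Omega_r$, so $\langle G,AX-XA\rangle=0$. Hence $G$ commutes with $X$. Write $X=U\operatorname{Diag}(x)U^\top$ and $G=U\operatorname{Diag}(g)U^\top$. Considering line segments in $\Omega_r$ gives

$$\langle g,v-x\rangle\le0\quad\text{for all }v\in\mathcal K\text{ with }|\operatorname{supp}x\cup\operatorname{supp}v|\le r.\tag{13}$$

Since $\operatorname{rank}X<r$, every transposition of $x$ is allowed in (13). So $(x_i-x_j)(g_i-g_j)\ge0$ for all $i,j$, and we may take $x=\lambda(X)$ and $g=\lambda(G)$.

For $Y\in\Omega_r(X)$, the vector $v=\lambda(Y)$ is allowed in (13). By Lemma 2.1,

$$\langle G,Y\rangle\le\langle g,\lambda(Y)\rangle\le\langle g,x\rangle=\langle G,X\rangle.$$

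This proves the formula. If $\mathcal C$ is semidefinite, then $\Omega_r(X)=\Omega_r$.

Let $\mathcal C$ be sign-invariant. Changing one sign of $x$ in (13) gives $g_ix_i\ge0$. After a common sign change, $x$ and $g$ are nonnegative and (13) still holds. The transposition argument then lets us take $x=\sigma(X)$ and $g=\sigma(G)$. For $Y\in\Omega_r$, the vector $v=\sigma(Y)$ is allowed in (13). The second inequality of Lemma 2.1 finishes the proof. □

**Remark 4.1** For $\mathcal C_1,\mathcal C_2,\mathcal C_3$, the cone $\mathrm N^F_{\Omega_r}(X)$ is the sum of the normal cones to $\mathcal C$ and to the low-rank set [1, Theorem 4.1]. This sum rule does not extend to all admissible sets.

Let $2\le r<n$, $\mathcal C=\{W:\sum_{i\le r}\sigma_i(W)\le1\}$ and $X=e_1e_1^\top$. Since $\operatorname{Tr}W\le1$ on $\Omega_r$, we have $I_n\in\mathrm N^F_{\Omega_r}(X)$. The Fréchet normal cone to the low-rank set at $X$ is $\{0\}$. But $I_n$ is not normal to $\mathcal C$ at $X$, because $I_n/r\in\mathcal C$ has trace $n/r>1$.

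## 5 Stationary Points

**Definition 5.1** Let $X\in\Omega_r$, $\alpha>0$ and $Z=X-\alpha\nabla f(X)$. We call $X$

(i) *F-stationary* if $-\nabla f(X)\in\mathrm N^F_{\Omega_r}(X)$;

(ii) *$\alpha$-stationary* if $X\in\Pi(Z)$;

(iii) *shrunken $\alpha$-stationary*, for admissible $\mathcal C$ and target rank $k$, if $X\in\mathbf P^\beta(Z)$ with $\beta=(r-k)/(r+k)$.

For $\mathcal C_1,\mathcal C_2,\mathcal C_3$, notions (i) and (ii) are those of [1]. Every local minimizer is F-stationary [20, Theorem 6.12].

**Theorem 5.1** Let $\mathcal C$ be admissible, $\alpha>0$, and $X\in\Omega_r$ with $\operatorname{rank}X<r$. Then each of (i), (ii) and (iii) in Definition 5.1 is equivalent to

$$\langle\nabla f(X),Y-X\rangle\ge0\qquad\text{for all }Y\in\Omega_r.\tag{14}$$

*Proof.* Theorem 4.1 shows that (i) is equivalent to (14). The identity

$$\|Y-Z\|^2=\|X-Z\|^2+\|Y-X\|^2+2\alpha\langle\nabla f(X),Y-X\rangle$$

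shows that (14) implies (ii). If (ii) holds, then $X\in\mathbf P^0(Z)$ by Proposition 3.1. The weights in (4) vanish because $x_r=0$, so (iii) holds. Finally, (iii) implies (14) by Theorem 3.2(ii). □

**Theorem 5.2** Let $\mathcal C$ be admissible. Let $X$ be $\alpha$-stationary and $\gamma=\frac12\sqrt{k/r}$, or let $X$ be shrunken $\alpha$-stationary and $\gamma=k/(r+k)$. Then

$$\langle\nabla f(X),X-Y\rangle\le\frac\gamma\alpha\|X-Y\|^2\qquad\text{for all }Y\in\Omega_k.\tag{15}$$

*Proof.* Apply Proposition 3.1(ii) and Theorem 3.2(i) with $Z-X=-\alpha\nabla f(X)$. □

**Remark 5.1** If $\mathcal C$ is semidefinite and the trace is constant on $\mathcal C$, the penalty in (4) is constant. Every $\alpha$-stationary point is then also shrunken $\alpha$-stationary, and the smaller value of $\gamma$ applies to it. This covers $\mathcal C_3$. On other sets, we do not claim that a minimizer of rank exactly $r$ is shrunken $\alpha$-stationary.

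## 6 Local and Global Minimizers

We can now prove the main result.

**Theorem 6.1** Let $\mathcal C$ be admissible, let $f$ satisfy (2) with $\mu\ge0$, and let $\alpha>0$. Fix one of the two notions below, call its points *stationary*, and take $\gamma$ from the table.

| Notion | $\gamma$ | Condition in (B) | Condition in (C) |
|---|---|---|---|
| $\alpha$-stationary | $\frac12\sqrt{k/r}$ | $r\ge k/(\alpha\mu)^2$ | $r>k/(2\alpha\mu)^2$ |
| shrunken $\alpha$-stationary | $k/(r+k)$ | $r\ge(2/(\alpha\mu)-1)k$ | $r>(1/(\alpha\mu)-1)k$ |

(A) A point $X\in\Omega_r$ of rank less than $r$ is stationary if and only if it is a local minimizer of (1), and if and only if it is a global minimizer of (1).

(B) If $\alpha\mu\ge2\gamma$, then every stationary point $X$ satisfies $f(X)\le f(Y)$ for all $Y\in\Omega_k$.

(C) Suppose that $k<r$ and that (1) has a local minimizer $X^*$ of rank at most $k$. If $\alpha\mu>\gamma$, then $X^*$ is the unique global minimizer and the only stationary point.

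*Proof.* (A) A local minimizer is F-stationary, and hence stationary by Theorem 5.1. A stationary point satisfies (14), and hence is a global minimizer by (2). A global minimizer is a local minimizer.

(B) By (2) and (15),

$$f(Y)-f(X)\ge\Big(\frac\mu2-\frac\gamma\alpha\Big)\|X-Y\|^2\ge0.$$

(C) By (A) and Theorem 5.1, $X^*$ is stationary and satisfies (14). Since $\mu>0$, inequality (2) makes it the unique global minimizer.

Let $X$ be any stationary point. Add (2) for the pairs $(X,X^*)$ and $(X^*,X)$, and then use (14) at $X^*$ and (15) at $X$. This gives

$$\mu\|X-X^*\|^2\le\langle\nabla f(X)-\nabla f(X^*),X-X^*\rangle\le\frac\gamma\alpha\|X-X^*\|^2.$$

Therefore $X=X^*$. □

Part (A) removes the interior-point hypothesis of [1, Theorem 6.1(B3)]. For the three sets of [1] this could also be deduced from the sum rule, but Remark 4.1 rules out that argument in general. Parts (B) and (C) include stationary points of rank $r$, for which [1] gives optimality only on a subspace. The gain of a factor two from (B) to (C) appears in [10] when $\nabla f(X^*)=0$. Here the constraint may be active and $\nabla f(X^*)$ may be large.

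The next theorem drops admissibility.

**Theorem 6.2** Let $\mathcal C$ be any closed convex spectral set, let $f$ satisfy (2) with $\mu\ge0$, and let $\alpha>0$ and $\rho\in(0,1]$.

(A) A point $X\in\Omega_r$ of rank less than $r$ is F-stationary if and only if it is a local minimizer of (1), and if and only if it minimizes $f$ over $\Omega_r(X)$.

(B) Let $p+q=r$, and suppose that one of the following holds.

- (B1) $X$ is $\alpha$-stationary, $p\ge n_+(X)$, $q\ge n_-(X)$, and $\alpha\mu\ge\sqrt\rho$.
- (B2) $X\in\mathbf T^\beta_{p,q}(X-\alpha\nabla f(X))$ with $\beta=\frac{1-\rho}{1+\rho}$, and $\alpha\mu\ge\frac{2\rho}{1+\rho}$.

Then $f(X)\le f(Y)$ for all $Y\in\mathcal C$ with $n_+(Y)\le\rho p$ and $n_-(Y)\le\rho q$.

*Proof.* (A) A local minimizer is F-stationary. By Theorem 4.1 and (2), an F-stationary point minimizes $f$ over $\Omega_r(X)$. This set is a neighbourhood of $X$ in $\Omega_r$, so such a point is a local minimizer.

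(B) Proposition 3.1(ii) and Theorem 3.1 give the inequality in (15) for these $Y$, with $2\gamma\le\alpha\mu$. Each such $Y$ lies in $\Omega_r$, so (2) yields the claim. □

The *balanced* choice in (B2) is $q=\lfloor r/2\rfloor\ge k$, $p=r-q$ and $\rho=k/q$. It covers all of $\Omega_k$ once $q\ge(2/(\alpha\mu)-1)k$. Thus a rank linear in $1/(\alpha\mu)$ suffices on every closed convex spectral set.

We next show that the thresholds of Theorem 6.1 cannot be lowered as functions of $\alpha\mu$.

**Theorem 6.3** Let $\alpha,\mu>0$, and take $\mathcal C$, $n$ and $\gamma$ as in case (i) or (ii) of Theorem 3.3. Call $X$ stationary if it is $\alpha$-stationary in case (i), and if $X=\mathcal R(X-\alpha\nabla f(X))$ in case (ii).

(A) If $\alpha\mu<2\gamma$, there is a $\mu$-strongly convex quadratic $f$ with a stationary point $X$ and a point $Y\in\Omega_k$ such that $f(Y)<f(X)$.

(B) If $\alpha\mu<\gamma$, there is a $\mu$-strongly convex quadratic $f$ whose minimizer over $\mathbb S^n$ lies in $\Omega_k$ and which has a stationary point different from that minimizer.

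*Proof.* Take $Z,X,Y$ from (12) and put $D=Y-X$. For (A), let

$$f(W)=\tfrac\mu2\|W-X\|^2-\tfrac1\alpha\langle Z-X,W-X\rangle.\tag{16}$$

Then $X-\alpha\nabla f(X)=Z$, so $X$ is stationary. Also $f(Y)-f(X)\le(\mu/2-\gamma/\alpha)\|D\|^2<0$.

For (B), put $E=(Z-X)/\alpha-\mu D$. By (12), $\langle E,D\rangle>0$. Let

$$f(W)=\tfrac\mu2\|W-Y\|^2+\frac{\langle E,W-Y\rangle^2}{2\langle E,D\rangle}.$$

Its minimizer is $Y$, and $\nabla f(X)=-\mu D-E=-(Z-X)/\alpha$. So $X$ is stationary. □

In particular, the first row of the table is sharp on $\mathcal C_1$ and $\mathcal C_2$. The second row is sharp on all three sets of [1], even if the shrunken projection is replaced by any other map into $\Omega_r$.

The same inequalities give convergence from any feasible starting point, by the argument of [8, Theorem 1].

**Corollary 6.1** Let $f$ satisfy (2) and (3) with $0<\mu\le L$. Let $X_0\in\Omega_r$ and $X_{t+1}\in\mathbf R(X_t-\nabla f(X_t)/L)$, where $(\mathbf R,\gamma)$ is one of the following:

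- $\mathbf R=\Pi$ and $\gamma=\frac12\sqrt{k/r}$, for admissible $\mathcal C$;
- $\mathbf R=\mathbf P^{(r-k)/(r+k)}$ and $\gamma=k/(r+k)$, for admissible $\mathcal C$;
- $\mathbf R=\mathbf T^{(q-k)/(q+k)}_{r-q,\,q}$ and $\gamma=k/(q+k)$, with $q=\lfloor r/2\rfloor\ge k$, for any $\mathcal C$.

(i) If $2\gamma<\mu/L$, then $\omega:=(1-\mu/L)/(1-2\gamma)<1$, and for all $Y\in\Omega_k$ and $t\ge1$,

$$\min_{1\le j\le t}f(X_j)\le f(Y)+\tfrac L2\,\omega^t\|X_0-Y\|^2.$$

(ii) If $\gamma<\mu/L$ and $X^*\in\Omega_k$ satisfies (14), then $X_t\to X^*$ linearly:

$$\|X_{t+1}-X^*\|^2\le\frac{L-\mu}{L+\mu-2\gamma L}\,\|X_t-X^*\|^2.$$

*Proof.* Let $Y\in\Omega_k$ and $Z=X_t-\nabla f(X_t)/L$. By (2) and (3),

$$f(X_{t+1})-f(Y)\le\langle\nabla f(X_t),X_{t+1}-Y\rangle+\tfrac L2\|X_{t+1}-X_t\|^2-\tfrac\mu2\|X_t-Y\|^2.$$

Substitute $\nabla f(X_t)=L(X_t-X_{t+1})-L(Z-X_{t+1})$, and apply (9) at $X_{t+1}$. We obtain

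$$f(X_{t+1})-f(Y)\le\frac{L-\mu}2\|X_t-Y\|^2-\frac{L(1-2\gamma)}2\|X_{t+1}-Y\|^2.\tag{17}$$

For (i), we may assume that $f(X_j)>f(Y)$ for $1\le j\le t$. Then (17) gives $\|X_{t-1}-Y\|^2\le\omega^{t-1}\|X_0-Y\|^2$. One more use of (17), with $L-\mu\le L\omega$, gives the bound.

For (ii), (2) and (14) give $f(X_{t+1})-f(X^*)\ge\frac\mu2\|X_{t+1}-X^*\|^2$. Insert this in (17) with $Y=X^*$. □

**Remark 6.1** The proofs of Theorems 3.1 and 3.2 pass through vector inequalities. These theorems and Corollary 6.1 therefore also hold for sparse vectors in $\mathcal K$, with sorting in place of the eigendecomposition. For sign-invariant symmetric $\mathcal K$, the iteration of [16] is the Euclidean projected gradient method. Corollary 6.1(i) removes the factor $1+2\tau$ from [16, Theorem 3.7] for these sets. It needs only $r>\kappa^2k$, or $r>(2\kappa-1)k$ with shrinkage. We do not cover the non-symmetric sets allowed in [16].

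Two examples mark the limits of Theorem 6.1. The first shows that admissibility cannot be dropped, even for the unit ball of a norm.

**Example 6.1** Let $r<n$ and $\mathcal K=\{v:\|v^+\|_\infty+\|v^-\|_\infty\le1\}$. Put

$$X=\operatorname{Diag}(\mathbf 1_r,0),\qquad Y=-e_ne_n^\top,\qquad Z=\tfrac{r+1}2X+\tfrac{r^2+1}2Y.$$

We claim that $X\in\Pi(Z)$. The function $\langle Z,W\rangle-\frac12\|W\|^2$ equals $r^2/2$ at $X$. By Lemma 2.1, it suffices to show that

$$\langle\lambda(Z),v\rangle-\tfrac12\|v\|^2\le r^2/2\qquad\text{for }v=\lambda(W),\ W\in\Omega_r.$$

If $v_n\ge0$, then $0\le v\le1$. Each of the first $r$ coordinates contributes at most $r/2$, and the others contribute at most $0$.

If $v_n=-u<0$, then $v$ has at most $r-1$ positive entries, each at most $1-u$. The value is then at most

$$\tfrac{r^2-1}2(1-u)+\tfrac{r^2+1}2u-\tfrac12u^2=\tfrac{r^2}2-\tfrac12(1-u)^2.$$

This proves the claim.

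Now take $f$ from (16) with $0<\theta:=\alpha\mu\le1/2$. Then $X$ is $\alpha$-stationary. Moreover,

$$G:=-\alpha\nabla f(Y)=\big(\tfrac{r-1}2+\theta\big)X+\big(\tfrac{r^2+1}2-\theta\big)Y.$$

The positive eigenvalues of $G$ sum to at most $r^2/2$. Its negative eigenvalue has modulus $\langle G,Y\rangle\ge r^2/2$. Lemma 2.1 then gives $\langle G,W\rangle\le\langle G,Y\rangle$ for all $W\in\mathcal C$. So the rank-one matrix $Y$ is the unique minimizer of $f$ over all of $\mathcal C$, while $X$ is a spurious $\alpha$-stationary point. This happens for every $r<n$.

Theorem 6.1(A) also fails on this set. Take $n=4$, $r=3$, $B=\operatorname{Diag}(2,2,-3,-3)$, $f(W)=-\langle B,W\rangle$ and $X=\operatorname{Diag}(1,1,0,0)$. Every $W\in\Omega_3(X)$ has at most one negative eigenvalue, so

$$\langle B,W\rangle\le4\lambda_1(W)^++3\lambda_4(W)^-\le4=\langle B,X\rangle.$$

Thus $X$ is a rank-deficient local minimizer with value $-4$. The feasible matrix $\operatorname{Diag}(0,0,-1,-1)$ has value $-6$.

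When $\nabla f(X^*)=0$ and there is no spectral constraint, T. Zhang [10] improves the first threshold in Theorem 6.1(C) to $\alpha\mu>\frac12\sqrt{k/r}\,(1-\mu/L)$, under two-sided restricted Hessian bounds. The second example shows that an active admissible constraint can destroy the factor $1-\mu/L$.

**Example 6.2** Let $2\le r<n$ and $s=\sqrt{r-1}$. Consider the sign-invariant norm ball

$$\mathcal C=\{W:\ s\,\sigma_1(W)+\sigma_2(W)+\dots+\sigma_{r+1}(W)\le s(s+1)\}.$$

Let $B=\operatorname{Diag}(\mathbf 1_r,1+2s,0)$ and $f(W)=\frac12\|W-B\|^2$, so that $L=\mu=1$.

The matrix $Y=(1+s)e_{r+1}e_{r+1}^\top$ lies in $\mathcal C$. The nonzero singular values of $B-Y$ are $s,1,\dots,1$, with $r$ ones. By Lemma 2.1,

$$\langle B-Y,W\rangle\le s(s+1)=\langle B-Y,Y\rangle\qquad\text{for all }W\in\mathcal C.$$

Hence $Y$ is the global minimizer, and it has rank one.

The matrix $X=\operatorname{Diag}(\mathbf 1_r,0)$ also lies in $\mathcal C$, and

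$$X-\alpha\nabla f(X)=\operatorname{Diag}(\mathbf 1_r,\alpha(1+2s),0).$$

So $X$ is $\alpha$-stationary for all $\alpha\le1/(1+2\sqrt{r-1})$. Theorem 6.1(C) excludes such points for $\alpha>1/(2\sqrt r)$. The ratio of these two bounds tends to one as $r\to\infty$, although $f$ is perfectly conditioned.

## 7 Conclusions

On sign-invariant or semidefinite convex spectral sets, the rank-constrained projection obeys the same relative concavity bound as hard thresholding. A shrunken projection attains the optimal bound $k/(r+k)$. For objectives with restricted strong convexity, these bounds turn stationarity into global optimality at sharp rank thresholds. On general convex spectral sets, rank alone does not control $\alpha$-stationary points, but inertia does.

We have not determined the exact threshold as a joint function of $\alpha$, $\mu$ and $L$. We also do not claim that the factor two in rank spent by the balanced choice on general sets is necessary.
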